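# Minimax Regret of Contextual Linear Bandits under Noisy and Missing Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the minimax regret of contextual linear bandits whose Gaussian features are noisy and have missing entries. There are $K$ arms, $d$ coordinates and $T$ rounds, each entry is observed with probability $p$, and the benchmark is the Bayesian oracle. Kim et al. (2023) proved the bound $\tilde O(d\sqrt T+d^2p^{-3/2}\sqrt{T/K}+d/(p^4K))$ and asked for a lower bound. We show that, for all $d,K,p,T$, the minimax regret is
$$\tilde\Theta\Big(\sqrt{T\,\min\{1,Kpd\}\,\min\{T,\;KpT,\;d,\;pT+1/p\}}\Big).$$
In particular, regret $\tilde O(\sqrt{dT})$ is attainable for every $p$ and every $K\ge2$, without knowing $p$ or the feature distribution. For arbitrary missingness patterns independent of the data, the minimax regret is $\tilde\Theta(\min\{T,\sqrt{dT}+d^2\})$.

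## 1 INTRODUCTION

In a contextual linear bandit, an agent repeatedly chooses one of $K$ arms, and the mean reward of an arm is a linear function of its feature vector. In practice, features are measured with error and some entries are never recorded. The best available decision is then that of a *Bayesian oracle*, which knows all model parameters but sees only the corrupted features.

Kim et al. (2023) studied this problem for Gaussian features with Gaussian noise, where each entry is observed independently with probability $p$. Their main theorem bounds the regret against the Bayesian oracle by
$$\tilde O\Big(d\sqrt T+\frac{d^2}{p^{3/2}}\sqrt{\frac TK}+\frac d{p^4K}\Big).\tag{1}$$
This reaches $\tilde O(d\sqrt T)$ only when the number of arms is of order at least $d^2/p^3$. They left the lower bound open.

We remove the last two terms of (1), reduce the first to $\sqrt{dT}$, and identify the regimes in which still smaller regret is possible. Our upper and lower bounds agree up to logarithmic factors for all values of the four parameters.

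**Related work.** For fully observed features and finitely many arms, $\sqrt{dT}$ is the classical rate (Auer, 2002; Chu et al., 2011). For noisy Gaussian features with no missing entries, Park and Faradonbeh (2022) bound the regret of a greedy policy by a polylogarithm of $T$. Their analysis involves the inverse of the signal strength, so the bound is not uniform over instances.

Several papers treat missing entries in other models. Jang et al. (2022) study sparse parameters and state a bound proportional to $p^{-2}$. Yan et al. (2025) use a pretrained imputation model and obtain $\tilde O(d\sqrt T)$ plus an imputation error. Dasarathy et al. (2026) consider features in an unknown $m$-dimensional subspace and an oracle that sees them fully. In the well-conditioned case they obtain $\tilde O(m\sqrt T+mp^{-2}\sqrt{T/K}+m/(p^4K))$. Risebrow and Berrett (2026) give minimax rates for offline regression with missing covariates. To our knowledge, (1) is the best previous bound for the present model when $p<1$.

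Our method builds on three known ideas. Forced exploration suffices for $\sqrt T$ regret when the loss is quadratic in the estimation error (Rusmevichientong and Tsitsiklis, 2010). A margin property of the contexts produces such a quadratic loss (Goldenshluger and Zeevi, 2013). Squared regret can be balanced against information gained (Russo and Van Roy, 2018). The new ingredient is an exploration rule that adapts to the cost of exploring in the current round while remaining independent of the feature values of the explored arm.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_{\max}$ for the largest absolute entry. Subscripts $S$ and $SS$ denote subvectors and principal submatrices, and $\Sigma_{SS}^{-1}=(\Sigma_{SS})^{-1}$. We put $v_+=\max\{v,0\}$, $0/0=0$ and
$$\ell=\log(3KdT).$$
The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\ell$. The positive constants $C,c$ may change from line to line and depend only on the constant $\kappa$ below.

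## 2 PROBLEM STATEMENT

Let $d,T\ge1$, $K\ge2$ and $p\in(0,1]$. In round $t$, arm $a\in[K]$ has a true feature $z_{a,t}\sim\mathcal N(\nu,\Sigma_f)$, a noise vector $\varepsilon_{a,t}\sim\mathcal N(0,\Sigma_n)$, and a mask $m_{a,t}\in\{0,1\}^d$ with independent Bernoulli($p$) entries. The agent observes
$$x_{a,t}=(z_{a,t}+\varepsilon_{a,t})\circ m_{a,t}\qquad(a\in[K]),$$
plays $a_t$, and receives $y_t=z_{a_t,t}^\top\theta^\star+\eta_t$. The $\eta_t$ are i.i.d., centered and 1-sub-Gaussian. All features, noises and masks are independent.

Put $\Sigma=\Sigma_f+\Sigma_n$. As in Kim et al. (2023), an *instance* satisfies
$$\|\nu\|\le1,\qquad\|\theta^\star\|\le1,\qquad\kappa^{-1}I_d\preceq\Sigma\preceq\kappa I_d$$
for a constant $\kappa\ge1$. The agent knows $d,K,T,\kappa$ and nothing else. We say that arm $a$ *displays* the coordinates in the support $S_{a,t}$ of its mask. This set can almost surely be read from $x_{a,t}$.

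**Objective function.** Let $a_t^\star$ maximize $\mathbb E[z_{a,t}^\top\theta^\star\mid x_{a,t}]$. The regret is
$$R(T)=\sum_{t=1}^T\mathbb E\big[z_{a_t^\star,t}^\top\theta^\star-z_{a_t,t}^\top\theta^\star\big].$$
Kim et al. also discard arms with outlying features. We do not need this restriction, and Theorem 1 holds with it as well (see the end of Appendix A.2).

**Challenges.** The oracle depends on the roughly $d^2$ unknown entries of $\Sigma$. If rewards are regressed on imputed features, the error in $\Sigma$ enters the regression as misspecification and is amplified there. This produces the second term of (1).

One could instead estimate the covariance between each coordinate and the reward by a simple average. Such an average is biased when arms are chosen by looking at their values, and ignoring the values is costly.

The cost also varies between rounds. Suppose that the first coordinate has a large effect and the others have tiny effects. Exploration is expensive when some arm displays a large first coordinate, and nearly free when no arm displays it. The tiny effects matter most in rounds of the second kind, so the exploration rate should depend on the round.

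**Contribution.** Define
$$q=\min\{1,Kpd\},\qquad D=\min\{d,\;pT+1/p\},\qquad\Psi=\sqrt{qT\min\{T,\,KpT,\,D\}}.$$
Theorem 1 gives an algorithm with regret $\tilde O(\Psi)$. Theorem 2 shows that every policy has worst-case regret $\Omega(\Psi/\sqrt{\log K})$. Theorem 3 gives upper and lower bounds for arbitrary masks.

We always have $\Psi\le\sqrt{dT}$. Three representative regimes are:

| Regime | Order of $\Psi$ |
|---|---|
| $Kpd\ge1$ and $T\ge d/p$ | $\sqrt{dT}$ |
| $Kpd\le1$ and $T\ge d/(Kp)$ | $d\sqrt{KpT}$ |
| $\min\{K,d\}\ge1/p$ and $1/p\le T\le d/p$ | $T\sqrt p+\sqrt{T/p}$ |

## 3 WARM-UP: ONE ROUND WITH FIXED MASKS

In this section the masks and all estimates are fixed, and we omit the time index.

**Bayesian oracle strategy.** Put $\mu=\nu^\top\theta^\star$ and $\gamma=\Sigma_f\theta^\star$, so that $|\mu|\le1$ and $\|\gamma\|\le\kappa$. The following is the oracle formula of Kim et al. (2023), written in terms of $\gamma$.

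**Proposition 1.** *With $S=S_a$, we have $\mathbb E[z_a^\top\theta^\star\mid x_a]=\mu+F_a$, where*
$$F_a=\gamma_S^\top\Sigma_{SS}^{-1}(x_a-\nu)_S$$
*and $F_a=0$ if $S=\emptyset$.*

*Proof.* The variables $(z_a+\varepsilon_a)_S$ and $z_a^\top\theta^\star$ are jointly Gaussian with cross-covariance $\gamma_S$. Apply the formula for a Gaussian conditional mean. ∎

The regret of playing $a$ is therefore $\operatorname{reg}(a)=\max_{a'}F_{a'}-F_a$. Given the masks, the scores $F_a$ are independent centered Gaussians with variances at most $\kappa\|\gamma_{S_a}\|^2\le C$.

**Algorithm and regret analysis.** Suppose we have estimates $\hat\gamma,\hat\nu,\hat\Sigma$ with $\kappa^{-1}I_d\preceq\hat\Sigma\preceq\kappa I_d$. Each arm with $S_a\ne\emptyset$ has a width $b_a>0$ and an extra bonus $u_a\ge0$. Both are zero for the other arms. The extra bonus is used only in Section 5.

Put $\Lambda=6\kappa^{3/2}\sqrt\ell$. With $S=S_a$, define
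$$\phi_a=\hat\Sigma_{SS}^{-1}(x_a-\hat\nu)_S,\qquad\hat F_a=\hat\gamma_S^\top\phi_a,\qquad U_a=\hat F_a+b_a+u_a,\qquad M_a=\max_{a'\ne a}U_{a'},$$
$$h_a=\|\hat\gamma_S\|,\qquad g_a=h_a+b_a,\qquad\rho_a=g_a+(M_a)_+/\Lambda .$$
The quantity $\Lambda\rho_a$ measures the cost of playing $a$ without looking at its values.

> **Selection rule.**
> 1. Group the arms with nonempty masks by their width. From each group take an arm with the smallest $h_a$. Call the set of these representatives $\mathcal R$.
> 2. Draw $A$ uniformly from $\mathcal R$, and draw $B\sim\text{Bernoulli}(b_A^2/\rho_A^2)$. If $\mathcal R=\emptyset$, set $B=0$.
> 3. If $B=1$, play $A$ and call the round *blind*. Otherwise play $\hat a=\arg\max_aU_a$.

Ties are broken by arm index. The draw of $A$ uses no current feature values, and the draw of $B$ uses only those of the other arms. A blind round therefore gives a sample without selection bias.

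Write $\Delta=\hat\Sigma-\Sigma$ and
$$e_a=\kappa\Lambda\|\gamma_{S_a}\|\big(\|\Delta_{S_aS_a}\|+\|(\hat\nu-\nu)_{S_a}\|\big).$$

**Proposition 2.** *Suppose that $\|\hat\nu-\nu\|\le1$ and that, for all $a$,*
$$\Lambda\|(\hat\gamma-\gamma)_{S_a}\|\le b_a\le Cd\ell^2,\qquad u_a\le C\Lambda g_a.$$
*Then the expected regret of the selection rule is at most*
$$C\Lambda\sqrt{|\mathcal R|\,\mathbb E[Bb_A^2]}+C\Lambda\max_a\frac{u_a^2}{g_a}+2\max_a(e_a-u_a)_++\frac CT.$$

*Proof.* Assume $\mathcal R\neq\emptyset$, since otherwise the regret is zero. Put
$$\beta_a=b_a+u_a,\qquad\bar e=\max_a(e_a-u_a)_+,\qquad Y=\max_{a\in\mathcal R}b_a^2/\rho_a.$$

*Step 1: a typical event.* For fixed $v$, the variable $v^\top\phi_a$ is Gaussian. Its mean is at most $\kappa\|v\|$ in absolute value, and its standard deviation lies between $\kappa^{-3/2}\|v\|$ and $\kappa^{3/2}\|v\|$. Hence $|v^\top\phi_a|\le\Lambda\|v\|$ except with probability $e^{-10\ell}$.

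With $S=S_a$ and $w=\Sigma_{SS}^{-1}\gamma_S$, we have the identity
$$F_a-\hat F_a=(\gamma-\hat\gamma)_S^\top\phi_a+(\Delta_{SS}w)^\top\phi_a+w^\top(\hat\nu-\nu)_S.$$
So there is an event $\mathcal T$ with $\mathbb P(\mathcal T^c)\le3Ke^{-10\ell}$ on which, for all $a$,
$$|\hat F_a|\le\Lambda h_a,\qquad|F_a-\hat F_a|\le\beta_a+\bar e.$$
By Cauchy–Schwarz, $\mathcal T^c$ contributes at most $C/T$ to the regret. On $\mathcal T$,
$$|U_a|+2\beta_a\le C\Lambda g_a,\qquad\operatorname{reg}(a)\le(M_a-U_a+2\beta_a)_++2\bar e.\tag{2}$$
It remains to bound the positive part in (2) for the played arm.

*Step 2: the blind arm.* On $\mathcal T$, the positive part for $A$ is at most $C\Lambda\rho_A$. This arm is played with probability $b_A^2/\rho_A^2$, so it contributes at most $C\Lambda\,\mathbb EY$.

*Step 3: the optimistic arm.* The positive part for $\hat a$ is at most $2\beta_{\hat a}\mathbf 1\{U_{\hat a}\le M_{\hat a}+2\beta_{\hat a}\}$.

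Fix $a$ with $h_a>0$ and condition on the other arms. The standard normal hazard rate at $v$ is at most $1+v_+$. Hence the density of $\hat F_a$ at any $v\le\Lambda h_a$ is at most $(C\Lambda/h_a)\,\mathbb P(\hat F_a>v)$. Integrating over an interval of length $2\beta_a$ gives
$$\mathbb P(\hat a=a,\ U_a\le M_a+2\beta_a,\ \mathcal T)\le\min\Big\{1,\frac{C\Lambda\beta_a}{h_a}\Big\}\mathbb P(\hat a=a)\le\frac{C\Lambda\beta_a}{g_a}\,\mathbb P(\hat a=a).$$
The final bound is trivial if $h_a=0<b_a$, and arms with empty masks have $\beta_a=0$. The optimistic arm thus contributes at most
$$C\Lambda\,\mathbb E[\beta_{\hat a}^2/g_{\hat a}]\le C\Lambda\,\mathbb E[b_{\hat a}^2/g_{\hat a}]+C\Lambda\max_au_a^2/g_a.$$

If $b_{\hat a}>0$, let $a$ be the representative of the group of $\hat a$. Then $g_a\le g_{\hat a}$, and on $\mathcal T$ we have $M_a\le U_{\hat a}\le C\Lambda g_{\hat a}$. It follows that $\rho_a\le Cg_{\hat a}$, and so $b_{\hat a}^2/g_{\hat a}\le CY$. On $\mathcal T^c$ we use $b_{\hat a}^2/g_{\hat a}\le Cd\ell^2$, which adds at most $C/T$ to the bound.

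*Step 4: comparison with exploration.* Since $A$ is uniform on $\mathcal R$ and independent of the features,
$$(\mathbb EY)^2\le\sum_{a\in\mathcal R}\mathbb E\Big[b_a^2\cdot\frac{b_a^2}{\rho_a^2}\Big]=|\mathcal R|\,\mathbb E[Bb_A^2].$$
Combining the four steps proves the claim. ∎

## 4 NOISY FEATURES WITH MISSING ENTRIES

**Algorithm and regret analysis.** We estimate $\nu$ and $\Sigma$ from all arms, and $\gamma$ from blind rounds only. At the start of a round, the algorithm holds the following statistics.

- $N_{ij}$ is the number of arms in earlier rounds that displayed both $i$ and $j$, and $\tilde Q_{ij}$ is the average of $x_ix_j$ over them. We put $N_*=\min_{i,j}N_{ij}$.
- $\tilde\nu_j$ is the average of $x_j$ over the $N_{jj}$ earlier arms that displayed $j$.
- $n_j$ is the number of earlier blind rounds whose played arm displayed $j$. The averages of $x_jy$ and $y$ over these rounds are $\tilde s_j$ and $\tilde\mu_j$.

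An average of fewer than $\ell$ terms is replaced by zero. Let
$$r(n)=C_1\sqrt{\ell/(1+n)},\qquad\operatorname{soft}(v,r)=\operatorname{sign}(v)(|v|-r)_+.$$
For $S\ne\emptyset$, define
$$n(S)=1+\min_{j\in S}n_j,\qquad\omega(S)=\frac{\ell}{n(S)}+\frac{|S|}{d+n(S)}.$$
The constants $C_1$ and then $C_2$ are chosen large enough in terms of $\kappa$.

> **Algorithm 1 (Blind exploration).** In each round:
> 1. Set $\hat\nu_j=\operatorname{soft}(\tilde\nu_j,r(N_{jj}))$ and $\hat\gamma_j=\operatorname{soft}(\tilde s_j-\hat\nu_j\tilde\mu_j,\,4r(n_j))$.
> 2. Put $\tilde\Sigma=\tilde Q-\hat\nu\hat\nu^\top$. Find a symmetric $\hat\Sigma$ with $\kappa^{-1}I_d\preceq\hat\Sigma\preceq\kappa I_d$ and $|\hat\Sigma_{ij}-\tilde\Sigma_{ij}|\le5r(N_{ij})$ for all $i,j$. If $N_*\ge d\ell$, also require $\|\hat\Sigma-\tilde\Sigma\|\le5\sqrt d\,r(N_*)$. If no such matrix exists, use $I_d$.
> 3. For each arm with $S_a\neq\emptyset$, let $b_a$ be $C_2\Lambda\sqrt{\ell\,\omega(S_a)}$ rounded up to the nearest $2^i$ with $i\in\mathbb Z$. Set $u_a=0$.
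> 4. Apply the selection rule and update the statistics.

**Theorem 1.** *For all $d,K,p,T$ and every instance, Algorithm 1 satisfies*
$$R(T)\le C\ell^{7/2}\,\Psi\le C\ell^{7/2}\sqrt{dT}.$$

*Proof sketch.* The full proof is in Appendix A.2. Only rounds with a nonempty mask cause regret, and their expected number is at most $qT$. A blind round increases $n_j$ for every coordinate displayed by the played arm. A counting argument then gives $\sum_tB_tb_{A_t}^2=\tilde O(D)$.

The errors in $\hat\nu$ and $\hat\Sigma$ enter Proposition 2 additively, and $\sum_t\mathbb E\max_ae_{a,t}^2=\tilde O(D)$. Here the unfavorable powers of $p$ cancel, because entries that are rarely observed also rarely affect a score. Proposition 2 and Cauchy–Schwarz give regret $\tilde O(\sqrt{qTD})$. The other two terms in the minimum defining $\Psi$ are attained by every policy.

**Tightness of the regret bound.** The next theorem, proved in Appendix A.3, answers the lower bound question of Kim et al. (2023).

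**Theorem 2.** *There are absolute constants $c,C_0>0$ with the following property. Let $\nu=0$, $\Sigma_f=\Sigma_n=I_d/2$ and $\eta_t\sim\mathcal N(0,1)$. For all $d,K,p,T$ and every policy, even one that knows everything except $\theta^\star$,*
$$\sup_{\|\theta^\star\|\le1}R(T)\ge\frac{c\,\Psi}{\sqrt{\log K}}.$$
*If $pd\ge C_0\log K$, the supremum is also at least $c\sqrt{T\min\{d,pT\}\log K}$.*

Not knowing $p$ and the feature distribution therefore costs at most a polylogarithmic factor.

**Algorithm efficiency.** Algorithm 1 keeps $O(d^2)$ numbers between rounds and never revisits old features. A round takes $O(Kd^3)$ arithmetic operations and one semidefinite feasibility problem in a $d\times d$ matrix.

## 5 DISCUSSION ON EXTENSIONS

Proposition 2 does not depend on how the masks are generated. Call the masks *arbitrary* if the array $(m_{a,t})_{a,t}$ has any joint law and is independent of the features and noises. This includes unequal observation probabilities, blockwise missingness and deterministic patterns.

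For this setting, change step 3 of Algorithm 1 by taking
$$\omega(S)=\sum_{j\in S}\frac1{1+n_j},\qquad u_a=C_3\Lambda\min\{1,g_a\}\min\big\{1,\sqrt{\ell\chi(S_a)}\big\},\qquad\chi(S)=\sum_{i,j\in S}\frac1{1+N_{ij}},$$
where $C_3$ is large enough in terms of $\kappa$.

**Theorem 3.** *For arbitrary masks, the modified algorithm satisfies*
$$R(T)\le C\ell^{7/2}\min\{T,\sqrt{dT}+d^2\}.$$
*If $\kappa>1$, then for all $d,K,T$ there is a law of the masks under which every policy has regret at least $c\min\{T,\sqrt{dT}+d^2\}/\sqrt{\log K}$ on some instance.*

The proof is in Appendix A.4. Under structured missingness, learning the covariance can thus cost order $d^2$. Theorem 1 shows that this cost disappears when entries are erased independently at a common rate.

## 6 CONCLUSION

We found the minimax regret against the Bayesian oracle, up to logarithmic factors, both for independent erasures and for arbitrary masks. The algorithm explores arms without looking at their values, which separates learning the rewards from learning the feature covariance.

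**Limitation.** The powers of $\ell$ are not optimized, and they matter when $K$ is exponentially large. The guarantees concern the worst case and do not give faster rates on easy instances. Like Kim et al., we assume a well-conditioned Gaussian feature distribution. We have not evaluated the algorithm numerically.

## A APPENDIX

### A.1 Concentration and estimation

We use four standard facts. See Vershynin (2018) and, for (F2), Tropp (2012). Here $\zeta>0$.

- **(F1)** If $X$ is a sum of independent variables in $[0,\beta]$, then $\mathbb Ee^{X/\beta}\le e^{2\mathbb EX/\beta}$. Each of the events $X>2\mathbb EX+\beta\zeta$ and $X<\mathbb EX/2-\beta\zeta$ has probability at most $e^{-\zeta}$.
- **(F2)** If $X$ is a sum of independent positive semidefinite $d\times d$ matrices of norm at most $\beta$, then $\mathbb P(\|X\|>2\|\mathbb EX\|+\beta\zeta)\le de^{-\zeta}$.
- **(F3)** An average of $n\ge\ell$ i.i.d. variables of sub-exponential norm at most $\beta$ is within $C\beta\sqrt{\ell/n}$ of its mean, except with probability $e^{-10\ell}$.
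- **(F4)** If $\xi$ is a centered Gaussian vector whose covariance has norm at most $\kappa$, then $\xi^\top W\xi$ is within $C(\|W\|_F\sqrt\zeta+\|W\|\zeta)$ of its mean, except with probability $2e^{-\zeta}$.

The next lemma is a form of the random submatrix bound of Tropp (2008). We include a short proof.

**Lemma 1.** *Let $\Delta$ be a fixed symmetric $d\times d$ matrix, and let $S$ contain each coordinate independently with probability $p$. Except with probability $2d^2e^{-10\ell}$,*
$$\|\Delta_{SS}\|^2\le C\big(\ell p\|\Delta\|^2+\ell^2\|\Delta\|_{\max}^2\big).$$

*Proof.* For $P\subseteq[d]$, let $\Delta^P$ agree with $\Delta$ on $(S\cap P)\times(S\setminus P)$ and vanish elsewhere. By (F1), except with probability $de^{-10\ell}$, every column of $\Delta$ restricted to the rows $S\cap P$ has squared norm at most
$$\beta=2p\|\Delta\|^2+10\ell\|\Delta\|_{\max}^2.$$
Condition on $S\cap P$ and apply (F2) to the outer products of the columns in $S\setminus P$. This gives $\|\Delta^P\|^2\le2p\|\Delta\|^2+10\ell\beta$, with total failure probability at most $2de^{-10\ell}$.

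By Markov's inequality, except with probability $2d^2e^{-10\ell}$, this bound fails for at most a fraction $1/d$ of the sets $P$. For those sets, use $\|\Delta^P\|\le d\|\Delta\|_{\max}$. The off-diagonal part of $\Delta_{SS}$ is four times the average of $\Delta^P$ over all $P$, and the diagonal part has norm at most $\|\Delta\|_{\max}$. The triangle inequality finishes the proof. ∎

**Lemma 2.** *Consider either version of the algorithm, with arbitrary masks. In each round, except with probability $Ce^{-8\ell}$, the following hold for all $i,j$:*
$$|\hat\nu_j-\nu_j|\le\min\{|\nu_j|,2r(N_{jj})\},\qquad|\hat\gamma_j-\gamma_j|\le\min\{|\gamma_j|,8r(n_j)\},$$
$$|\Delta_{ij}|\le10r(N_{ij}),\qquad\|\Delta\|\le C\min\{1,\sqrt d\,r(N_*)\}.$$

*Proof.* Condition on all masks and put $Q=\Sigma+\nu\nu^\top$.

*Averages.* In any round, condition further on the past, on $A$, on the features of the other arms, and on $B$. The triple $(z_A,\varepsilon_A,\eta)$ retains its original law. This conditioning also determines whether the round contributes to $\tilde s_j$ and $\tilde\mu_j$. The successive contributions therefore form an initial segment of an i.i.d. sequence, with means $\gamma_j+\nu_j\mu$ and $\mu$ respectively.

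The terms of each $\tilde\nu_j$ and $\tilde Q_{ij}$ are also i.i.d. All these terms have sub-exponential norm at most $C$. By (F3) and a union bound over coordinates and sample sizes, every average of $n$ terms is within $r(n)$ of its mean, except with probability $Ce^{-8\ell}$. For $n<\ell$ this holds because the means are bounded and $C_1$ is large.

*Spectral norm.* Suppose $N_*\ge d\ell$ and fix a unit vector $v$. Index the earlier arms by $s$, with unmasked features $\nu+\xi_s$. Then
$$v^\top\tilde Qv=\sum_s(\nu+\xi_s)^\top W_s(\nu+\xi_s),\qquad(W_s)_{ij}=\frac{v_iv_j\mathbf 1\{i,j\in S_s\}}{N_{ij}}.$$
Here $\sum_s\|W_s\|_F^2\le1/N_*$ and $\|W_s\|\le1/N_*$. The part linear in the $\xi_s$ is Gaussian with variance at most $4\kappa/N_*$. Apply (F4) to the quadratic part and a Gaussian tail bound to the linear part, with $\zeta=13d\ell$. A union bound over a $1/4$-net of the sphere of size at most $9^d$ gives $\|\tilde Q-Q\|\le\sqrt d\,r(N_*)$, except with probability $4e^{-10\ell}$.

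*Consequences.* If $|\tilde v-v|\le r$, then $\operatorname{soft}(\tilde v,r)$ lies between $0$ and $v$ and is within $2r$ of $v$. This proves the bound for $\hat\nu$ and shows that $\|\hat\nu\|\le1$. Since $N_{jj}\ge n_j$, we obtain $|\tilde s_j-\hat\nu_j\tilde\mu_j-\gamma_j|\le4r(n_j)$, which proves the bound for $\hat\gamma$.

The matrix $\hat\nu\hat\nu^\top-\nu\nu^\top$ has entries bounded by $4r(N_{ij})$ and norm at most $4\sqrt d\,r(N_*)$. Hence $\Sigma$ is feasible in step 2, and the bounds on $\Delta$ follow from the triangle inequality and $\|\Delta\|\le\kappa$. When $N_*<d\ell$, the last inequality alone gives the spectral bound. ∎

### A.2 Proof of Theorem 1

**A bound for every policy.** A round has a nonempty mask with probability at most $q$. Since $\mathbb E\|\gamma_S\|^2\le\kappa^2p$, we have $\mathbb E\max_aF_a^2\le C\min\{\ell,Kp\}$. By Cauchy–Schwarz, every policy satisfies
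$$R(T)\le2T\,\mathbb E\max_a|F_a|\le C\sqrt\ell\,\sqrt{qT\min\{T,KpT\}}.$$
This proves the theorem if $D\ge\min\{T,KpT\}$. From now on assume $D<\min\{T,KpT\}$. Since $D\ge1$ and $qT\ge\min\{T,KpT\}$, we then have $\Psi=\sqrt{qTD}\ge1$.

**The good event.** Let $\mathcal G_t$ be generated by the history before round $t$ and the masks of round $t$. Let $L_{t,n}=\{j:n_j<n\}$, with counts taken at the start of round $t$.

Define $\mathcal E_t\in\mathcal G_t$ as the event that the conclusions of Lemma 2 hold in round $t$ and that, for every current mask $S$, all $n\in[T]$ and all $i,j$:

- (a) $pd/2-10\ell\le|S|\le2pd+10\ell$;
- (b) $\sum_{j\in S}\min\{\gamma_j^2,1/n\}\le2p\min\{\kappa^2,d/n\}+10\ell/n$;
- (c) $|S\cap L_{t,n}|\ge p|L_{t,n}|/2-10\ell$;
- (d) $N_{jj}\ge Kp(t-1)/2-10\ell$ and $N_{ij}\ge Kp^2(t-1)/2-10\ell$;
- (e) $\|(\hat\nu-\nu)_S\|^2\le2p\|\hat\nu-\nu\|^2+10\ell\|\hat\nu-\nu\|_{\max}^2$, and $\Delta_{SS}$ satisfies the bound of Lemma 1.

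The current masks are independent of the past. So (F1), Lemmas 1 and 2, and a union bound give $\mathbb P(\mathcal E_t^c)\le Ce^{-8\ell}$.

On $\mathcal E_t$, Lemma 2, (b) and (a) give, with $n=n(S)$,
$$\|(\hat\gamma-\gamma)_S\|^2\le C\ell\sum_{j\in S}\min\Big\{\gamma_j^2,\frac1n\Big\}\le C\ell\Big(\frac{pd}{d+n}+\frac\ell n\Big)\le C\ell\,\omega(S).$$
We also have $\|\hat\nu-\nu\|\le1$ and $\ell/T\le\omega(S)\le2\ell$. For large $C_2$, Proposition 2 therefore applies conditionally on $\mathcal G_t$, and $|\mathcal R|\le C\ell$.

The next two lemmas use the inequality
$$\min\{d,1/p\}+\min\{d,pT\}\le2D.\tag{3}$$

**Lemma 3.** $\mathbb E\sum_{t=1}^TB_tb_{A_t}^2\le C\ell^5D$.

*Proof.* Work on $\bigcap_t\mathcal E_t$. In a blind round $t$, let $S_t$ be the mask of the played arm and let $k_t$ be the current value of $n(S_t)$. We first show that
$$\Phi:=\sum_{t\text{ blind}}\frac1{k_t}\le C\ell^2\min\{d,1/p\}.\tag{4}$$
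Charge each blind round to a coordinate attaining the minimum in $n(S_t)$. The count of that coordinate then increases, so $\Phi\le d(1+\log T)\le d\ell$.

For the other bound, let $Z_n$ be the number of blind rounds with $k_t\le n$. These are the blind rounds with $S_t\cap L_{t,n}\ne\emptyset$. The sets $L_{t,n}$ decrease in $t$, and each coordinate belongs to $S_t\cap L_{t,n}$ in at most $n$ blind rounds. We split the rounds according to $|L_{t,n}|$.

- Rounds with $|L_{t,n}|\le40\ell/p$ contribute at most $40\ell n/p$ to $Z_n$.
- For $v\ge40\ell/p$, consider the blind rounds with $v<|L_{t,n}|\le2v$. Each has $|S_t\cap L_{t,n}|\ge pv/4$ by (c). These sizes sum to at most $2vn$, so there are at most $8n/p$ such rounds.

At most $C\ell$ dyadic values of $v$ are needed, so $Z_n\le C\ell n/p$. Summation by parts gives
$$\Phi=\sum_{n=1}^T\frac{Z_n}{n(n+1)}+\frac{Z_T}{T+1}\le\frac{C\ell^2}p,$$
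which proves (4).

By (a), (4) and (3),
$$\sum_{t\text{ blind}}\omega(S_t)\le11\ell\,\Phi+2\min\{pT,pd\,\Phi\}\le C\ell^3D.$$
Outside $\bigcap_t\mathcal E_t$ the sum is at most $2\ell T$, which adds at most $C$ in expectation. Finally, $b_a^2\le C\ell^2\omega(S_a)$. ∎

**Lemma 4.** $\sum_{t=2}^T\mathbb E[\mathbf 1_{\mathcal E_t}\max_ae_{a,t}^2]\le C\ell^6D$.

*Proof.* Fix $t\ge2$ and put $\alpha=\ell^2/(Kpt)$. On $\mathcal E_t$, (d) gives $r(N_{jj})^2\le C\alpha$ and $r(N_{ij})^2\le C\alpha/p$. By Lemma 2,
$$\|\hat\nu-\nu\|_{\max}^2+\max_j\Delta_{jj}^2\le C\alpha,\qquad\|\Delta\|_{\max}^2\le\frac{C\alpha}p,\qquad p\|\hat\nu-\nu\|^2+p\|\Delta\|^2\le C\min\{p,d\alpha\}.$$
Use the first inequality when $|S_a|=1$, and use (e) when $|S_a|\ge2$. This yields
$$e_a^2\le C\ell^3\|\gamma_{S_a}\|^2\Big(\alpha+\frac\alpha p\mathbf 1\{|S_a|\ge2\}+\min\{p,d\alpha\}\Big).$$
The right side depends only on the mask. Bounding a maximum by a sum, and using $\|\gamma\|\le\kappa$, we have
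$$\mathbb E\max_a\|\gamma_{S_a}\|^2\le\kappa^2\min\{1,Kp\},\qquad\mathbb E\max_a\|\gamma_{S_a}\|^2\mathbf 1\{|S_a|\ge2\}\le\kappa^2Kp\min\{1,pd\}.$$
Therefore
$$\mathbb E\big[\mathbf 1_{\mathcal E_t}\max_ae_{a,t}^2\big]\le C\ell^5\Big(\frac{\min\{d,1/p\}}t+\min\Big\{p,\frac dt\Big\}\Big).$$
Sum over $t$ and apply (3). ∎

**Completing the proof.** Given $\mathcal G_t$, the expected regret of a round is at most $C\sqrt\ell$. So the first round and the events $\mathcal E_t^c$ contribute at most $C\sqrt\ell$ in total.

In the remaining cases, apply Proposition 2 with $u_a=0$. Rounds in which all masks are empty contribute nothing, and the expected number of other rounds is at most $qT$. Cauchy–Schwarz and Lemmas 3 and 4 give
$$R(T)\le C\sqrt\ell+C\Lambda\sqrt\ell\,\sqrt{qT\cdot\ell^5D}+C\sqrt{qT\cdot\ell^6D}\le C\ell^{7/2}\Psi.$$
This proves Theorem 1. ∎

*Active sets.* The active sets of Kim et al. contain all arms in all rounds with probability at least $1-1/T$. Run Algorithm 1 until this first fails, and play any active arm afterwards. Gaussian tails for $\max_{a,t}|F_{a,t}|$ show that the failure event adds at most $C\sqrt\ell$ to the regret. The bound for every policy is unaffected, so Theorem 1 holds in that formulation too.

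### A.3 Proof of Theorem 2

Here $\gamma=\theta^\star/2$ and $F_a=\gamma^\top x_a$. We use an Assouad-type argument with a stopping time, in the spirit of Lattimore and Szepesvári (2020, Chapter 24).

**The prior.** Fix $k\in[d]$ and $\delta\in(0,1)$. Take $k$ disjoint blocks of $n=\lfloor d/k\rfloor$ coordinates. Independently in each block, choose one coordinate uniformly and give it the value $\pm\epsilon$ with a uniform sign. All other entries of $\gamma$ are zero. We set
$$\epsilon^2=\min\Big\{\frac1{4k},\frac{\delta^3d}{2sT}\Big\},\qquad s=\mathbb E\max_a\sum_{j=1}^dW_{a,j},\qquad W_{a,j}=\mathbf 1\{j\in S_a\}\big(1+(x_a)_j^2\big).$$
Then $\|\theta^\star\|\le1$. Since $\mathbb EW_{a,j}=2p$ and $\mathbb Ee^{W_{a,j}/4}=1-p+p\sqrt2e^{1/4}\le e^p$,
$$s\le\min\{2Kpd,\ 4(pd+\log K)\}.\tag{5}$$

Let $V(w)=\mathbb E\max_aw^\top x_a$. This function is sublinear and invariant under permutations and sign changes of the coordinates. In particular, $V(\gamma)$ is the same for all $\gamma$ in the support of the prior.

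Let $\bar\gamma_t$ be the posterior mean given the history before round $t$, which we take to include the policy's random seed. The current features are independent of $\gamma$ and of this history. The Bayes regret is therefore at least
$$\sum_{t=1}^T\big(V(\gamma)-\mathbb EV(\bar\gamma_t)\big).\tag{6}$$

**Lemma 5.** *For every $t\le T$, we have $\mathbb E\|\bar\gamma_t\|_1\le2\delta k\epsilon$.*

*Proof.* For a block $J$, let $Z_J$ be the sum of $W_{a,j}$ over $j\in J$ and over the arms played before round $t$. Put $\bar Z=sT/(\delta k)$. Since $\sum_J\mathbb EZ_J\le sT$, we have $\sum_J\mathbb P(Z_J>\bar Z)\le\delta k$. Using $\mathbb E|\bar\gamma_{t,j}|=\mathbb E[\gamma_j\operatorname{sign}(\bar\gamma_{t,j})]$, we get
$$\mathbb E\|\bar\gamma_t\|_1\le\delta k\epsilon+\sum_J\sum_{j\in J}\mathbb E[\gamma_j\psi_j],\qquad\psi_j=\operatorname{sign}(\bar\gamma_{t,j})\mathbf 1\{Z_J\le\bar Z\}.\tag{7}$$

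Fix $J$ and condition on $\gamma$ outside $J$. Censor the history in the first round in which the running sum defining $Z_J$ exceeds $\bar Z$, deleting that round's reward and everything after it. Each $\psi_j$ with $j\in J$ is a function of the censored history. Let $P_j^\pm$ be the law of this history when $\gamma_j=\pm\epsilon$.

Given the observations, the reward of an arm with feature $x$ and mask $S$ has law
$$\mathcal N\big(\gamma^\top x,\ 1+2k\epsilon^2-\|\gamma_S\|^2\big).$$
Define a reference law $P^0$ by the same formula, with the entries of $\gamma$ in $J$ set to zero and $k$ unchanged. Under $P^0$ and $P_j^\pm$, the reward means differ by $\epsilon|x_j|$. The variances are at least one and differ by $\epsilon^2\mathbf 1\{j\in S\}$. So one reward contributes at most $\epsilon^2W_{a,j}/2$ to the Kullback–Leibler divergence.

By the chain rule and the censoring, $\mathrm{KL}(P^0\|P_j^\pm)\le\epsilon^2\zeta_j/2$ for numbers $\zeta_j$ with $\sum_{j\in J}\zeta_j\le\bar Z$. Pinsker's inequality and the triangle inequality give $\mathrm{TV}(P_j^+,P_j^-)\le\epsilon\sqrt{\zeta_j}$. Hence
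$$\sum_{j\in J}\mathbb E[\gamma_j\psi_j]\le\frac\epsilon n\sum_{j\in J}\epsilon\sqrt{\zeta_j}\le\epsilon^2\sqrt{\bar Z/n}\le\delta\epsilon,$$
where the last step uses $kn\ge d/2$. Substitute this into (7). ∎

**A sparse prior.** Take $k=\min\{d,\lceil1/(Kp)\rceil\}$ and $\delta=1/32$. Then $\min\{1,Kpk\}=q$ and $q/k\ge\min\{1,Kp\}/2$.

Condition on the masks. If an arm $a$ displays a nonzero coordinate of $\gamma$, then for any other arm $a'$,
$$\mathbb E\max\{F_a,F_{a'}\}=\tfrac12\mathbb E|F_a-F_{a'}|\ge\epsilon/\sqrt{2\pi}.$$
Otherwise all scores vanish. Thus $V(\gamma)\ge\epsilon(1-e^{-Kpk})/\sqrt{2\pi}\ge\epsilon q/4$.

Let $V_1$ be the value of $V$ at a standard basis vector. We claim that $k\epsilon V_1\le8V(\gamma)$. This is immediate if $k=1$. If $k>1$, then $Kpk\le2$, and $V_1\le Kp$ gives $k\epsilon V_1\le2\epsilon q\le 8V(\gamma)$.

By sublinearity and Lemma 5, $\mathbb EV(\bar\gamma_t)\le2\delta k\epsilon V_1\le V(\gamma)/2$. So (6) is at least $Tq\epsilon/8$. By (5), $qd/s\ge cd/(pd+\log K)$. We conclude that
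$$\sup_{\theta^\star}R(T)^2\ge c\,qT\min\Big\{T,\ KpT,\ \frac d{pd+\log K}\Big\}.\tag{8}$$

**A dense prior.** Suppose $pd\ge C_0\log K$ and take $k=d$. For $C_0\ge16$, all masks have size at least $pd/2$ with probability at least $1-Ke^{-pd/8}\ge1/2$.

The expected maximum of $K$ independent centered Gaussians is nonnegative. If their variances are at least $\sigma^2$, it is at least $c\sigma\sqrt{\log K}$ by Sudakov's inequality (Vershynin, 2018). Hence $V(\gamma)\ge c\epsilon\sqrt{pd\log K}$.

For $\|w\|_{\max}\le\epsilon$, the Gaussian maximal inequality and the moment bound in (F1) give
$$V(w)^2\le2\log K\cdot\mathbb E\max_a\|w_{S_a}\|^2\le2\log K\,\big(2p\epsilon\|w\|_1+\epsilon^2\log K\big).$$
By Lemma 5 and Jensen's inequality,
$$\mathbb EV(\bar\gamma_t)\le\epsilon\sqrt{2\log K\,(4\delta pd+\log K)}.$$
This is at most $V(\gamma)/2$ when $\delta$ is a small absolute constant and $C_0$ is large. Also $s\le8pd$, so $\epsilon^2\ge c\min\{1/d,1/(pT)\}$. Now (6) gives
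$$\sup_{\theta^\star}R(T)^2\ge c\,T\min\{d,pT\}\log K,\tag{9}$$
which is the second assertion of the theorem.

**Combining the bounds.** If $pd<C_0\log K$, the right side of (8) is at least $c\Psi^2/\log K$. Otherwise $q=1$, and the larger of (8) and (9) is at least
$$cT\max\big\{\min\{T,KpT,1/p\},\ \min\{d,pT\}\big\}\ge c\Psi^2/2.$$
This proves Theorem 2. ∎

### A.4 Proof of Theorem 3

**Upper bound.** Every policy has regret at most $CT\sqrt\ell$, so it suffices to prove the bound with $\sqrt{dT}+d^2$.

On the event of Lemma 2, $\|(\hat\gamma-\gamma)_S\|^2\le C\ell\,\omega(S)$. Since $1/T\le\omega(S)\le d$, Proposition 2 applies with $|\mathcal R|\le C\ell$. On the same event $\|\gamma_{S_a}\|\le\kappa\min\{1,g_a\}$. Bounding the spectral norm by the Frobenius norm also gives
$$\|\Delta_{SS}\|+\|(\hat\nu-\nu)_S\|\le C\min\{1,\sqrt{\ell\chi(S)}\}.$$
Hence $e_a\le u_a$ for large $C_3$. Moreover, $u_a^2/g_a\le C\ell^2\chi(S_a)$.

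Each $n_j$ appearing in $\omega(S_{A_t,t})$ increases after a blind round $t$. Each $N_{ij}$ appearing in some $\chi(S_{a,t})$ increases after round $t$. Harmonic sums therefore give
$$\sum_tB_t\,\omega(S_{A_t,t})\le d\ell,\qquad\sum_t\max_a\chi(S_{a,t})\le d^2\ell.$$
Sum Proposition 2 over the rounds, use Cauchy–Schwarz, and treat the failure events as in Appendix A.2. This yields $R(T)\le C(\ell^{5/2}\sqrt{dT}+\ell^{7/2}d^2)$.

**Lower bound.** Theorem 2 with $p=1$ gives the bound $c\min\{T,\sqrt{dT}\}/\sqrt{\log K}$. This suffices when $d$ is bounded in terms of $\kappa$. For larger $d$ we construct masks that force regret $c\min\{T,d^2\}$. The harder of the two mask laws then proves the theorem.

*The instances.* Let $n$ be the largest power of two with $3n\le d$. Take disjoint sets $P_1,P_2,P_3$ of $n$ coordinates each. Let $H$ be the $n\times n$ Sylvester–Hadamard matrix, and let $\Omega$ be an $n\times n$ matrix of independent uniform signs.

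Let $\Sigma$ be symmetric with unit diagonal, with blocks
$$\Sigma_{P_1P_2}=\alpha H/\sqrt n,\qquad\Sigma_{P_1P_3}=\alpha\Omega/\sqrt n,$$
and with all remaining entries zero. Set $\nu=0$, $\Sigma_f=I_d/2$, $\Sigma_n=\Sigma-I_d/2$, $\theta^\star=\mathbf 1_{P_2}/\sqrt n$ and $\eta_t\sim\mathcal N(0,1)$.

We have $\|H\|=\sqrt n$, and $\|\Omega\|\le C\sqrt n$ except with probability $2e^{-n}$ (Vershynin, 2018, Theorem 4.4.5). Fix $\alpha\in(0,1/4]$, depending only on $\kappa$, so that $\|\Sigma-I_d\|\le\min\{1/2,1-1/\kappa\}$ on this event. The parameters then form a valid instance.

*The masks.* In each round, draw $i\in P_1$ uniformly and independently. Arm 1 displays $i$, the set $J_i=\{j\in P_2:H_{ij}=1\}$, and all of $P_3$. The other arms display nothing. Their scores are zero and their rewards carry no information about $\Omega$.

For the feature $x$ of arm 1, put
$$X=\frac1{\sqrt n}\sum_{j\in J_i}x_j,\qquad G=\frac1{\sqrt n}\sum_{j\in P_3}\Omega_{ij}x_j,\qquad\xi=x_i-\alpha(X+G).$$
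The coordinates in $J_i\cup P_3$ are independent standard Gaussians, and $X$ has variance $v_i=|J_i|/n\in\{1/2,1\}$. The residual $\xi$ is independent of these coordinates. It has variance $\tau_i=1-\alpha^2(1+v_i)\ge7/8$ and covariance $-\alpha v_i/2$ with the reward. With $\lambda_i=\alpha v_i/(2\tau_i)$, it follows that
$$F_1=X/2-\lambda_i\xi=F^0+\alpha\lambda_iG,\qquad F^0=X/2-\lambda_i(x_i-\alpha X).$$
The reward of arm 1 is $F_1$ plus independent Gaussian noise whose variance is at least one and does not depend on $\Omega$.

These formulas define an observation law for every $\Omega$, valid or not. We first bound the regret averaged over all $\Omega$.

*The signs are hard to learn.* Flipping $\Omega_{ij}$ matters only in rounds with index $i$. In such a round it shifts the conditional means of $x_i$ and of the reward by at most $C|x_j|/\sqrt n$. The divergence between the two laws of $t$ rounds is thus at most $Ct/n^2$. Let $T_0=\min\{T,\lceil cn^2\rceil\}$ with $c$ small. Before each round $t\le T_0$, the total variation distance between these laws is at most $1/8$.

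Fix such a round. Let $\bar\Omega$ be the posterior mean, and let $\Omega'$ be a conditionally independent draw from the posterior. Then
$$\mathbb E[\Omega_{ij}\Omega_{ij}']=\mathbb E\bar\Omega_{ij}^2\le\mathbb E|\bar\Omega_{ij}|\le1/8.$$
For the current index $i$, put $\varrho=n^{-1}\sum_j\Omega_{ij}\Omega'_{ij}$. Markov's inequality for $1+\varrho$ gives $\mathbb P(\varrho\le1/2)\ge1/4$.

*Uncertainty causes regret.* Condition on the history, $i$, $\Omega$ and $\Omega'$, with $\varrho\le1/2$. Define $G'$ as $G$ with $\Omega'$ in place of $\Omega$. Consider the set of features with
$$|X|\le1,\qquad G\in[1,2],\qquad G'\in[-2,-1],\qquad|F^0|\le\alpha\lambda_i/2.$$
The pair $(G,G')$ is Gaussian with unit variances and correlation $\varrho\in[-1,1/2]$, and it is independent of $X$. By compactness, the first three conditions hold with probability at least $c$.

Given the coordinates in $J_i\cup P_3$, the fourth condition puts $x_i$ in an interval of length $\alpha$ inside $[-C,C]$. On this interval, the conditional density of $x_i$ is at least $c$ under both $\Omega$ and $\Omega'$. So the minimum of the two feature densities has integral at least $c$ over the set.

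On this set, the score of arm 1 is at least $\alpha\lambda_i/2$ under $\Omega$ and at most $-\alpha\lambda_i/2$ under $\Omega'$. Every action therefore loses at least $\alpha\lambda_i/2$ under one of them. Since $\Omega$ and $\Omega'$ are exchangeable given the history, the Bayes regret of the round is at least $c$.

The Bayes regret of the first $T_0$ rounds is thus at least $cT_0$. Invalid matrices $\Omega$ contribute at most $CT_0e^{-n}$. For $d$ large in terms of $\kappa$, some valid instance therefore has $R(T)\ge c\min\{T,d^2\}$. ∎
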